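# Volume leakage and interface instability in the volume-controlled level-set method

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-set methods for topology optimization commonly combine a smoothed Heaviside function of width $\gamma$ with reinitialization. In the volume-controlled method of Gong, Zhang and Zhu, a scalar constraint on the velocity limits the volume drift in one transport step of length $T$ to $O(T^2)$. We ask whether the volume is also controlled over a complete run. It is not, even when every equation is solved exactly. For compliance, eigenfrequency and Stokes-flow design, we derive an explicit law for the volume, valid while the interface remains regular. Material leaks at a rate proportional to $\gamma$ and independent of the step size. For compliance and Stokes flow, every run therefore leaves any given class of uniformly regular designs within pseudo-time $O(1/\gamma)$. The same mechanism amplifies curvature jumps exponentially. A modified scheme removes the leading-order amplification and, along regular runs, keeps the volume error at $O(\gamma^2)$ uniformly in the number of iterations.

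## 1 Introduction

A level-set method represents a design by the sign of a function $\phi$ and improves it by moving $\phi$ with a descent velocity [2, 3, 4]. On a fixed mesh, two further devices are standard. The characteristic function of the design is smoothed over a band of half-width $\gamma$, and $\phi$ is periodically reinitialized to a signed distance function so that the band keeps its width.

Gong, Zhang and Zhu [1] proposed to enforce the volume constraint by adding one scalar condition to the $H^1$ problem that defines the velocity. They proved that a transport step of length $T$ then changes the smoothed volume by $O(T^2)$ [1, Theorem 2.3]. The jump caused by reinitialization is left out of their estimates [1, Remark 3.1]. Exact reinitialization does not move the interface, and the smoothed and geometric volumes differ by only $O(\gamma^2)$. One might therefore expect small steps to keep the volume within $O(\gamma^2)$ of its target. We examine whether this is true.

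Several related effects are known. Numerical reinitialization displaces the interface [5, 6, 7], but that is a discretization error and is absent here. Ersatz-material methods can exploit intermediate densities by flattening $\phi$; see the review [8]. The closest analytical work is that of Allaire, Dapogny, Delgado and Michailidis [9], who differentiated objectives smoothed through the signed distance function and identified the sharp-interface limit of the derivative. Error estimates on finite time intervals for sharp-interface shape gradient flows are given in [10]. To our knowledge, the accumulated effect of exact reinitialization on a constrained run has not been determined.

The mechanism is as follows. In all three problems of [1], the sensitivity varies across the band like $-B/(\rho+q)^2$, where $\rho$ is the density, $B\ge0$ and $q>0$. The $H^1$ velocity responds by stretching the band, more strongly on the side of low density. The constraint fixes the smoothed volume, so the zero level set retreats. Reinitialization rebuilds the band around the new zero level set, and the process repeats.

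We obtain three results.

- We derive the volume law for a complete run, with an explicit coefficient and an error bound uniform in the step sizes (Theorem 4.1). It excludes regular fixed points (Corollary 4.3). In an example, a run started at an optimal design loses almost all its material (Theorem 5.1).
- We determine the rate at which curvature jumps are amplified. For Stokes flow it is bounded below independently of $\gamma$ (Theorem 4.5).
- We give a corrected scheme whose volume error does not accumulate (Theorem 4.7).

Section 2 describes the algorithm, Section 3 analyzes one iteration, and Section 4 treats complete runs. The example is in Section 5, and Section 6 concludes.

## 2 The volume-controlled level-set method with reinitialization

Let $D\subset\mathbb R^d$ ($d=2,3$) be a bounded Lipschitz domain with connected boundary. For a level-set function $\phi$, put $\Omega=\{\phi<0\}$, $\Gamma=\{\phi=0\}$ and $n=\nabla\phi/|\nabla\phi|$. The smoothed density of [1] is
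$$
\rho=m(\phi/\gamma),\qquad m(s)=\tfrac12(1-s)_+^2\quad(s\ge0),\qquad m(-s)=1-m(s).
$$
We call $\{|\phi|\le\gamma\}$ the *band* and write $\mathcal V_\gamma(\phi)=\int_D\rho\,dx$.

### 2.1 Model problems

We take the three problems of [1] without body forces. In each, the derivative of the objective along a velocity $W$ is
$$
dJ(\phi;W)=-\int_D G\,W\cdot\nabla\rho\,dx .
$$

**(C) Compliance.** Let $\mathbb C\varepsilon=2\mu_L\varepsilon+\lambda_L(\operatorname{tr}\varepsilon)I$ with $\mu_L>0$ and $\lambda_L\ge0$. Let $\sigma=(\eta+(1-\eta)\rho)\,\mathbb C\varepsilon(u)$ with $0<\eta<1$. The state satisfies $\operatorname{div}\sigma=0$, is clamped on part of $\partial D$, and carries a given nonzero traction on the rest. We also allow a self-equilibrated traction on all of $\partial D$, in which case the trace of $u$ is taken orthogonal to rigid motions. Here
$$
J=\int_D\sigma:\varepsilon(u)\,dx,\qquad G=-(1-\eta)\,\mathbb C\varepsilon(u):\varepsilon(u).
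$$

**(E) Eigenfrequency.** With the same stress, let $(\lambda_1,u)$ be the first eigenpair of $-\operatorname{div}\sigma=\lambda\rho_Mu$, with $u$ clamped on part of $\partial D$ and $\int_D\rho_M|u|^2dx=1$. The mass density is a positive constant on a fixed block and equals $\eta_2+(1-\eta_2)\rho$ elsewhere, with $0<\eta_2<1$. Outside the block,
$$
J=-\lambda_1,\qquad G=-(1-\eta)\,\mathbb C\varepsilon(u):\varepsilon(u)+(1-\eta_2)\lambda_1|u|^2 .
$$

**(S) Stokes flow.** The objective is the minimum of $\frac12\int_D(\alpha(\rho)|u|^2+\nu|\nabla u|^2)\,dx$ over divergence-free fields with given admissible nonzero values on all or part of $\partial D$. With $q>0$ and $\overline\alpha>\underline\alpha\ge0$, the interpolation [11] and the sensitivity are
$$
\alpha(\rho)=\overline\alpha-(\overline\alpha-\underline\alpha)\frac{(1+q)\rho}{\rho+q},\qquad G=\tfrac12\alpha'(\rho)|u|^2 .
$$

In (C) and (E) we set $q=\eta/(1-\eta)$. Define
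$$
B=\begin{cases}
\dfrac1{1-\eta}\left(\dfrac{|\sigma n|^2-(n\cdot\sigma n)^2}{\mu_L}+\dfrac{(n\cdot\sigma n)^2}{\lambda_L+2\mu_L}\right)&\text{in (C) and (E)},\\[3mm]
\tfrac12q(1+q)(\overline\alpha-\underline\alpha)|u|^2&\text{in (S)}.
\end{cases}
$$
The gap between $1/(\rho+q)$ and its chord on $[0,1]$ is
$$
\Theta(\rho)=\frac1q-\frac{\rho}{q(1+q)}-\frac1{\rho+q}=\frac{\rho(1-\rho)}{q(1+q)(\rho+q)} .
$$
Since $\Theta(\rho)>\Theta(1-\rho)$ for $0<\rho<\frac12$, we have
$$
c_q:=\int_0^1m(s)\,\big[\Theta(m(s))-\Theta(1-m(s))\big]\,ds>0. \tag{2.1}
$$
Finally, define $g$ by
$$
G=g-B\,\Theta'(\rho). \tag{2.2}
$$

### 2.2 Optimization algorithm

Let $\mathbf H$ be a closed subspace of $H^1(D;\mathbb R^d)$ that contains $H^1_0(D;\mathbb R^d)$ and whose elements are tangent to $\partial D$. Put
$$
a(V,W)=\int_D(\nabla V:\nabla W+V\cdot W)\,dx,\qquad \|V\|=a(V,V)^{1/2}.
$$
The velocity $V\in\mathbf H$ and the multiplier $p\in\mathbb R$ solve
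$$
a(V,W)=\int_D(G-p)\,W\cdot\nabla\rho\,dx\quad\forall W\in\mathbf H,\qquad \int_D\rho\operatorname{div}V\,dx=\theta. \tag{2.3}
$$
The method of [1] has $\theta=0$. Other values occur only in Section 4.3.

**Algorithm 2.1** ([1, Algorithm 3.1], with all steps performed exactly). Start from a signed distance function $\phi_0$ with $\mathcal V_\gamma(\phi_0)=V_0$. For $k=0,1,\dots$:

1. Compute $V_k$ from (2.3) with $\phi=\phi_k$ and $\theta=0$.
2. Transport $\phi_k$ with the frozen velocity $V_k$ for a time $T_k>0$.
3. At prescribed iterations, replace the result by the signed distance function of its zero set. Call the outcome $\phi_{k+1}$.

We write $t_N=\sum_{k<N}T_k$. The iterations between two reinitializations form a *cycle*.

### 2.3 Regular designs

Fix $r>0$. Let $\Sigma$ be $\partial D$, together with the block in case (E). We write $\Omega\in\mathcal K_r$ if $\Gamma$ is a nonempty closed $C^{1,1}$ hypersurface separating the two phases, with
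$$
\operatorname{reach}(\Gamma)\ge r,\qquad \operatorname{dist}(\Gamma,\Sigma)\ge r .
$$
The area of $\Gamma$ is bounded above and below on $\mathcal K_r$, and $\mathcal K_r$ is compact under $C^1$ convergence of interfaces; see [12].

A run is *regular up to $N$* if $\Omega_k\in\mathcal K_r$ for all $k\le N$. In case (E) we also require $\lambda_2-\lambda_1\ge r$ at these iterates. Throughout we assume:

**(H)** $\gamma\le\gamma_0$, and each cycle lasts a pseudo-time of at most $c_0\gamma$.

The small constants $\gamma_0$ and $c_0\le1$, and all other constants, depend only on $r$ and the data of the problem. They do not depend on $\gamma$, on the step sizes or on $N$.

Let $\psi$ be the signed distance to the interface of a design in $\mathcal K_r$, and let $U=\{|\psi|<r/2\}$. We call $\phi=\psi\circ Y$ a *near-distance function* if $Y$ is a $C^2$ diffeomorphism that equals the identity outside $U$ and satisfies
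$$
\|Y-\mathrm{id}\|_{W^{1,\infty}}\le\gamma,\qquad \|\nabla^2Y\|_{L^\infty}\le1 .
$$
Then $|\nabla\phi|=1+O(\gamma)$ and $|\nabla^2\phi|\le C$ on $\{|\psi|<3r/4\}$.

Choose $\beta\in C_c^\infty(U)$ with $\beta=1$ on $\{|\psi|\le r/4\}$ and with uniformly bounded derivatives. During a cycle we may transport with $\beta V$ instead of $V$. The band stays inside $\{\beta=1\}$, so this changes neither $\rho$ nor $\Gamma$.

Near each point of $U$, after a rotation, $y=(y',y_d)=(x_1,\dots,x_{d-1},\phi(x))$ is a $C^{1,1}$ chart with uniform size and bounds. In this chart $\rho$ depends only on $y_d$. Freezing $y_d=0$ gives
$$
\frac1\gamma\int_Df\,h(\phi/\gamma)\,dx=\int_{-1}^1h\,ds\int_\Gamma f\,dS+O(\gamma^{1/2}) \tag{2.4}
$$
for $f$ bounded in $C^{1/2}(U)$ and bounded $h$ supported in $[-1,1]$. The trace inequality on the level sets of $\phi$ gives
$$
\int_\Gamma|W|\,dS+\int_D|W||\nabla\rho|\,dx\le C\|W\|. \tag{2.5}
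$$

## 3 Estimates for one iteration

In this section $\phi$ is a near-distance function and $|\theta|\le1$. We use the following interior estimate for laminates.

**Lemma 3.1** (Dong [13]). *Let $v\in H^1$ solve the system $\partial_i(A^{ij}\partial_jv)+cv=\partial_iF^i$ in a ball. Assume that $A$, $c$ and $F$ are bounded and that $A$ satisfies the Legendre ellipticity condition. Assume also that $A$ and $F$ are $C^{1/2}$ in $y'$, uniformly in $y_d$. Then, in the concentric ball of half the radius, $v$ is bounded in $W^{1,\infty}$, and $\nabla_{y'}v$ and $A^{dj}\partial_jv-F^d$ are bounded in $C^{1/2}$. The bounds depend only on these data, the radius and $\|v\|_{L^2}$.*

### 3.1 Sensitivity and velocity in the band

**Lemma 3.2** (Sensitivity). *We have $\|u\|_{W^{1,\infty}(U)}+\|g\|_{C^{1/2}(U)}+\|B\|_{C^{1/2}(U)}\le C$.*

*Proof.* The state is bounded in $H^1(D)$ uniformly over all densities with values in $[0,1]$. In (S), the term $\alpha(\rho)u$ is therefore bounded in $L^6$. Interior Stokes regularity bounds $u$ in $W^{2,6}(U)$, again for every density. Since $g=-\frac12(\overline\alpha-\underline\alpha)|u|^2$, the claim follows.

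In (C) and (E), add the null Lagrangian
$$
\eta\mu_L\,(\operatorname{div}u\operatorname{div}v-\nabla u:\nabla v^{T})
$$
to the elastic bilinear form. The interior equation is unchanged, and the new energy density is at least $\eta\mu_L|\nabla u|^2$. In the charts $y$, the coefficients are Lipschitz in $y'$ uniformly in $\gamma$. Lemma 3.1 bounds $u$ in $W^{1,\infty}$. It also bounds, in $C^{1/2}$, the derivatives of $u$ tangential to the level sets and the conormal derivative
$$
\sigma n+\eta\mu_L\big((\operatorname{div}u)\,n-\nabla u^{T}n\big).
$$
The second term involves only tangential derivatives. Hence $\sigma n$ and $B$ are bounded in $C^{1/2}$.

Write $\odot$ for the symmetrized tensor product, and let $K=\mu_LI+(\lambda_L+\mu_L)\,n\otimes n$, so that $(\mathbb C(\xi\odot n))n=K\xi$. Put
$$
\xi=K^{-1}(\mathbb C\varepsilon(u))n,\qquad \varepsilon^\parallel=\varepsilon(u)-\xi\odot n .
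$$
Then $(\mathbb C\varepsilon^\parallel)n=0$, so the two parts of $\varepsilon(u)$ are $\mathbb C$-orthogonal. Adding a matrix $\xi'\otimes n$ to $\nabla u$ does not change $\varepsilon^\parallel$. Thus $\varepsilon^\parallel$ depends only on tangential derivatives and is bounded in $C^{1/2}$. Since $\sigma n=(1-\eta)(\rho+q)K\xi$,
$$
(1-\eta)\,\mathbb C\varepsilon(u):\varepsilon(u)=(1-\eta)\,\mathbb C\varepsilon^\parallel:\varepsilon^\parallel+\frac{B}{(\rho+q)^2}.
$$
Because $\Theta'(\rho)=(\rho+q)^{-2}-(q(1+q))^{-1}$, the singular dependence on $\rho$ cancels in $g=G+B\Theta'(\rho)$. ∎

**Lemma 3.3** (Velocity). *Problem (2.3) has a unique solution, $V$ is $C^2$ in $U$, and*
$$
|p|+\|V\|+\|V\|_{W^{1,\infty}(U)}+\gamma\|\nabla^2V\|_{L^\infty(U)}\le C. \tag{3.1}
$$
*Moreover, at every point of $\Gamma$,*
$$
|V|+|g-p|+\big|\nabla V-\Theta(\tfrac12)B\,n\otimes n\big|\le C\big(\|V\|^{1/4}+\gamma^{1/2}\big). \tag{3.2}
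$$

*Proof.* The field $W_0=\beta\nabla\phi$ is bounded in $H^1_0$. By (2.4), $\int_DW_0\cdot\nabla\rho\,dx=-|\Gamma|+O(\gamma^{1/2})$, so (2.3) is well posed. Testing with $W_0$ gives $|p|\le C(1+\|V\|)$. Testing with $V$ and using (2.5) gives
$$
\|V\|^2=\int_DG\,V\cdot\nabla\rho\,dx+p\theta\le C(1+\|V\|).
$$
Hence $|p|+\|V\|\le C$.

In $D$ we have $V-\Delta V=f:=(G-p)\nabla\rho$. Away from a fixed neighborhood of $\Gamma$, ordinary interior estimates apply. In a chart centered on $\Gamma$, with Jacobian $j=\partial\phi/\partial x_d$, the equation becomes
$$
-\partial_i(A^{il}\partial_lV)+\frac Vj=\partial_{y_d}F,\qquad A^{il}=\frac{\nabla y_i\cdot\nabla y_l}{j},
$$
where
$$
F(y)=\int_\gamma^{y_d}\Big[(G-p)\frac{\nabla\phi}{j}\,\partial_{y_d}\rho\Big](y',s)\,ds .
$$
The total variation of $\rho$ in $y_d$ is one. By (2.2) and Lemma 3.2, $F$ is therefore bounded and $C^{1/2}$ in $y'$. Lemma 3.1 bounds $V$ in $W^{1,\infty}$ and shows that
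$$
E=\nabla V+\frac{j}{|\nabla\phi|}\,F\otimes n
$$
is bounded in $C^{1/2}$.

On any ball of radius $\gamma$ we have $\|f\|_\infty+\gamma^{1/2}[f]_{1/2}\le C/\gamma$. The Schauder estimate on that ball, applied to $V$ minus its value at the center, completes the proof of (3.1).

Now put $\epsilon=\|V\|^{1/4}+\gamma^{1/2}$. For $y_d\ge\gamma$ we have $F=0$, and for $y_d\le-\gamma$ the function $F$ is independent of $y_d$. Thus $\nabla V$ is bounded in $C^{1/2}$ on each side of the band. Interpolation with the $L^2$ norm gives, on both sides,
$$
|\nabla V|\le C\|V\|^{1/(d+1)}\le C\epsilon .
$$
Similarly, $|V|\le C\epsilon$.

Since $E=\nabla V$ at $y_d=\gamma$, it follows that $E=O(\epsilon)$ throughout the band. There, (2.2) and the definition of $F$ give
$$
E=\nabla V+\big[(g-p)\rho-B\,\Theta(\rho)\big]\,n\otimes n+O(\gamma^{1/2}).
$$
At $y_d=-\gamma$ we have $\rho=1$, so $g-p=O(\epsilon)$. Evaluating at $y_d=0$, where $\rho=\frac12$, proves (3.2). ∎

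Let $X$ be the flow of $\beta V$ at a time $T\le\gamma$. By (3.1),
$$
\|X^{\pm1}-\mathrm{id}\|_{W^{1,\infty}}+\gamma\|\nabla^2X^{\pm1}\|_{L^\infty}\le CT .
$$
A transport step replaces $Y$ by $Y\circ X^{-1}$. By induction, at time $\Delta$ after the start of a cycle,
$$
\|Y-\mathrm{id}\|_{W^{1,\infty}}+\gamma\|\nabla^2Y\|_{L^\infty}\le C_1\Delta, \tag{3.3}
$$
as long as $C_1\Delta\le\gamma$. We fix $c_0\le1/C_1$. Then every level-set function produced in a regular run, before or after reinitialization, is a near-distance function.

### 3.2 Change of the volume

**Lemma 3.4** (Volume change). *We have $|\mathcal V_\gamma(\phi)-|\Omega||\le C\gamma^2$. For $T\le\gamma$,*
$$
|X(\Omega)|-|\Omega|=T\Big[\theta-\gamma c_q\int_\Gamma B\,dS+O\big(\gamma\|V\|+\gamma^{3/2}\big)\Big]. \tag{3.4}
$$

*Proof.* Let $\chi$ be the characteristic function of $\Omega$. Put $\zeta(s)=\frac16(1-|s|)_+^3$, so that $\zeta'=\mathbf 1_{\{s<0\}}-m$. We use the test field
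$$
Z=\gamma\,\zeta(\phi/\gamma)\nabla\phi .
$$
It is a Lipschitz gradient field supported in the band, and there
$$
\operatorname{div}Z=\chi-\rho+O(\gamma).
$$
The band has measure $O(\gamma)$, so integrating this identity proves the first claim.

Since $\nabla Z$ is symmetric and $Z$ has compact support,
$$
\int_D\nabla V:\nabla Z\,dx=\int_D\operatorname{div}V\operatorname{div}Z\,dx .
$$
The constraint in (2.3) and the bounds (3.1) now give
$$
\int_\Gamma V\cdot n\,dS=\theta+\int_D(\chi-\rho)\operatorname{div}V\,dx=\theta+a(V,Z)+O(\gamma^2).
$$
By (2.2)–(2.4),
$$
a(V,Z)=\gamma\int_\Gamma\int_{-1}^1\big[g-p-B\,\Theta'(m)\big]\,\zeta\,m'\,ds\,dS+O(\gamma^{3/2}).
$$
The two integrals in $s$ are
$$
\int_{-1}^1\zeta m'\,ds=-\frac1{15},\qquad -\int_{-1}^1\Theta'(m)\,m'\zeta\,ds=\int_{-1}^1\Theta(m)\,\zeta'\,ds=-c_q .
$$
Therefore
$$
\int_\Gamma V\cdot n\,dS=\theta-\gamma c_q\int_\Gamma B\,dS-\frac\gamma{15}\int_\Gamma(g-p)\,dS+O(\gamma^{3/2}). \tag{3.5}
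$$
Next, test (2.3) with $W_0$. Since $\Theta(0)=\Theta(1)=0$, formula (2.4) gives
$$
\int_\Gamma(g-p)\,dS=-a(V,W_0)+O(\gamma^{1/2})=O(\|V\|+\gamma^{1/2}).
$$

It remains to treat the finite step. With $X_t$ the flow at time $t$,
$$
|X(\Omega)|-|\Omega|=T\int_\Gamma V\cdot n\,dS+\int_0^T\!\!\int_D(\chi_{X_t(\Omega)}-\chi)\operatorname{div}(\beta V)\,dx\,dt .
$$
The symmetric difference of $X_t(\Omega)$ and $\Omega$ lies in the region swept out by $\Gamma$. Along a trajectory, $|V|$ changes by at most a bounded factor. By the area formula and (2.5), this region has measure at most $Ct\int_\Gamma|V|\,dS\le Ct\|V\|$. The last integral is thus $O(T^2\|V\|)=O(T\gamma\|V\|)$. ∎

### 3.3 Change of the objective

Reinitialization can increase the objective, but only slowly. The next lemma is proved in the Appendix.

**Lemma 3.5** (Dissipation). *If a run is regular up to $N$, then*
$$
-\sum_{k<N}T_k\,dJ(\phi_k;V_k)\le C(1+\gamma t_N).
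$$
*This holds for any choice of velocities that satisfy the bounds (3.1).*

## 4 Behavior of a complete run

### 4.1 The volume law

**Theorem 4.1** (Volume leakage). *Consider Algorithm 2.1 for (C), (E) or (S) under (H). If the run is regular up to $N$, then*
$$
\sum_{k<N}T_k\|V_k\|^2\le C(1+\gamma t_N) \tag{4.1}
$$
*and*
$$
\Big|\,|\Omega_N|-|\Omega_0|+\gamma c_q\sum_{k<N}T_k\int_{\Gamma_k}B_k\,dS\,\Big|\le C\gamma\big(t_N^{1/2}+\gamma^{1/2}t_N\big). \tag{4.2}
$$
*Up to an additional error $C\gamma^2$, the difference $|\Omega_N|-|\Omega_0|$ may be replaced by $\mathcal V_\gamma(\phi_N)-V_0$.*

*Proof.* For $\theta=0$ we have $dJ(\phi_k;V_k)=-\|V_k\|^2$, so Lemma 3.5 gives (4.1). By the Cauchy–Schwarz inequality,
$$
\sum_{k<N}T_k\|V_k\|\le C\big(t_N^{1/2}+\gamma^{1/2}t_N\big).
$$
Reinitialization does not change $\Omega_k$, so summing (3.4) proves (4.2). The last assertion follows from Lemma 3.4. ∎

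We next show that the leading term in (4.2) does not vanish. For a sharp design $\Omega\in\mathcal K_r$, let $\mathcal B(\Omega)$ be the integral $\int_\Gamma B\,dS$ computed with the density $\chi_\Omega$.

**Lemma 4.2** (Positivity). *In (C) and (S), if $\gamma_j\to0$ and $\phi_j$ are near-distance functions, then along a subsequence $\Omega_j\to\Omega\in\mathcal K_r$ and*
$$
\int_{\Gamma_j}B_j\,dS\to\mathcal B(\Omega)>0 .
$$
*Consequently, after decreasing $\gamma_0$, we have $\int_\Gamma B\,dS\ge c>0$ for all near-distance functions.*

*Proof.* By compactness, along a subsequence, $\phi_j$ converges in $C^1$ near the interface to the signed distance function of some $\Omega\in\mathcal K_r$, and $\rho_j\to\chi_\Omega$ almost everywhere. The states converge in $H^1$. The Hölder bounds of Lemma 3.2 then give uniform convergence of $B_j$ near $\Gamma$, and hence convergence of the integrals.

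Suppose that $\mathcal B(\Omega)=0$. Let $D_0$ be the component of $D\setminus\Gamma$ adjacent to $\partial D$. Let $D_1\Subset D$ be a component that borders $D_0$ along a component $\Gamma'$ of $\Gamma$.

In (C), we have $\sigma n=0$ on $\partial D_1$, so $u$ is a rigid motion in $D_1$. Since the strain vanishes there, $u$ solves a Lamé system with constant coefficients in $D_0\cup\Gamma'\cup D_1$. By analyticity it is rigid in $D_0$, which contradicts the nonzero load.

In (S), we have $u=0$ on $\partial D_1$. Testing the state equation with $u\chi_{D_1}$ gives $u=0$ in $D_1$. The same analyticity argument gives $u=0$ in $D_0$, which contradicts the boundary data. ∎

**Corollary 4.3** (No regular fixed points). *For (C) and (S) there are $b,t_*>0$ with the following property. If a run is regular up to $N$ and $t_N\ge t_*$, then*
$$
b\,\gamma t_N\le V_0-\mathcal V_\gamma(\phi_N)\le C\gamma t_N .
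$$
*In particular, every run with $\sum_kT_k=\infty$ leaves $\mathcal K_r$ by pseudo-time $C/\gamma$. The algorithm has no fixed point and no periodic orbit in $\mathcal K_r$.*

*Proof.* By Lemmas 3.2 and 4.2, the leading term in (4.2) lies between two positive multiples of $\gamma t_N$. It dominates the error when $t_*$ is large and $\gamma_0$ is small. Finally, the volume loss cannot exceed $|D|$. ∎

The corollary also holds for (E) along runs on which $\int_{\Gamma_k}B_k\,dS$ has a fixed positive lower bound, with constants depending on that bound.

**Remark 4.4.** By [1, Theorem 2.3] and (3.1), all transport steps together change $\mathcal V_\gamma$ by $O(\sum_kT_k^2)$. For steps much smaller than $\gamma$, the loss therefore consists almost entirely of the reinitialization jumps. Reducing the steps does not reduce it. In (S), when $g=p$ on $\Gamma$, the leading term corresponds to a mean recession speed of $q(1+q)c_q\,\gamma|p|$. For the value $q=0.1$ used in [1], this is about $0.037\,\gamma|p|$.

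### 4.2 Amplification of curvature jumps

By (3.2), a nearly stationary velocity still stretches the band in the normal direction. This also amplifies fine detail on the interface.

Write $\Gamma$ near a point $x$ as the graph of a function $h$ over its tangent plane at $x$, with $x$ as origin. Define
$$
\operatorname{osc}(\Gamma,x)=\lim_{\delta\to0}\ \operatorname*{ess\,sup}_{|z|,|z'|<\delta}\big|\nabla^2h(z)-\nabla^2h(z')\big|,
$$
using the operator norm. This measures the jump of the curvature at $x$, and it is at most $2/r$ on $\mathcal K_r$.

**Theorem 4.5** (Interface instability). *Let the run be regular up to $N$. Let $x_0\in\Gamma_0$ satisfy $\delta_0=\operatorname{osc}(\Gamma_0,x_0)>0$. Let $x_k\in\Gamma_k$ be its image under the successive flows, and put $\delta_k=\operatorname{osc}(\Gamma_k,x_k)$. For (C), (E) and (S),*
$$
\Big|\log\frac{\delta_N}{\delta_0}-\Theta(\tfrac12)\sum_{k<N}T_kB_k(x_k)\Big|\le C\big(t_N^{7/8}+\gamma^{1/8}t_N\big). \tag{4.3}
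$$
*For (S), there is $b>0$ such that $\delta_N\ge C^{-1}\delta_0e^{bt_N}$. Hence $t_N\le C(1+|\log\delta_0|)$, independently of $\gamma$.*

*Proof.* Consider one step. Let $M=\nabla X(x_k)$, and let $n'$ be the new normal at $x_{k+1}$. Parametrize the new interface by $z\mapsto X(z,h(z))$. Since $X$ is $C^2$, the second fundamental form in this parametrization is a continuous multiple of $\nabla^2h$ plus a continuous term. At $z=0$ the multiple equals $n'\cdot Mn$, up to orientation. Therefore
$$
\frac{n'\cdot Mn}{\max_e|Me|^2}\le\frac{\delta_{k+1}}{\delta_k}\le\frac{n'\cdot Mn}{\min_e|Me|^2},
$$
where $e$ ranges over the unit tangent vectors at $x_k$.

Put $\epsilon_k=\|V_k\|^{1/4}+\gamma^{1/2}$. During the step, the point $x_k$ moves by $O(T_k\epsilon_k)$. Since $T_k\le\gamma$, estimates (3.1) and (3.2) give
$$
M=I+T_k\,\Theta(\tfrac12)B_k(x_k)\,n\otimes n+O(T_k\epsilon_k),\qquad n'\cdot n=1+O(T_k^2).
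$$
It follows that
$$
\log\frac{\delta_{k+1}}{\delta_k}=T_k\big[\Theta(\tfrac12)B_k(x_k)+O(\epsilon_k)\big].
$$
Hölder's inequality and (4.1) give $\sum_{k<N}T_k\epsilon_k\le C(t_N^{7/8}+\gamma^{1/8}t_N)$. This proves (4.3).

In (S) we have $B=-q(1+q)g$. By (3.2), $B_k$ is within $O(\epsilon_k)$ of a constant on $\Gamma_k$. Lemma 4.2 therefore gives $B_k(x_k)\ge c-C\epsilon_k$ for some $c>0$. For small $\gamma_0$, summation yields $\log(\delta_N/\delta_0)\ge bt_N-C$. The last claim follows from $\delta_N\le2/r$. ∎

**Remark 4.6.** Theorem 4.1 describes the run only until it leaves $\mathcal K_r$. Theorem 4.5 shows that, for Stokes flow, this can happen long before the volume loss is of order one. Section 5 gives a run that instead stays regular until almost all material is lost.

### 4.3 A corrected scheme

We make two changes in step 1 of Algorithm 2.1:
$$
\text{replace }G\text{ by }g=G+B\Theta'(\rho),\qquad \theta=\frac{V_0-\mathcal V_\gamma(\phi)}{\gamma}. \tag{4.4}
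$$
In (S), the first change replaces $\alpha'(\rho)$ by $\alpha(1)-\alpha(0)$. For elasticity, $g$ is the usual two-phase shape gradient (cf. [9]), evaluated with the smoothed state. The second change is a restoration term of the kind used in null-space gradient flows [14].

**Theorem 4.7** (Uniform volume control). *Consider the corrected scheme for (C), (E) or (S) under (H). If the run is regular up to $N$, then*
$$
\max_{k\le N}\big||\Omega_k|-V_0\big|\le C\gamma^2,\qquad \sum_{k<N}T_k\|V_k\|^2\le C(1+\gamma^{1/2}t_N).
$$
*Moreover, the curvature jumps satisfy*
$$
|\log(\delta_N/\delta_0)|\le C\big(t_N^{7/8}+\gamma^{1/16}t_N\big).
$$

*Proof.* Lemmas 3.3 and 3.4 use only the form (2.2) and the Hölder bounds on $g$ and $B$. They therefore apply to the corrected scheme with $B$ replaced by zero, provided $|\theta_k|\le1$.

Put $e_k=|\Omega_k|-V_0$. Lemma 3.4 gives $|e_0|\le C\gamma^2$ and $\theta_k=-e_k/\gamma+O(\gamma)$. While $|\theta_k|\le1$, formula (3.4) gives
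$$
|e_{k+1}|\le(1-T_k/\gamma)|e_k|+C_2\gamma T_k .
$$
By induction, $|e_k|\le C\gamma^2$. Thus $|\theta_k|\le C\gamma\le1$ for small $\gamma_0$, which closes the induction.

Next, by (2.2) and the corrected version of (2.3),
$$
dJ(\phi;V)=-\|V\|^2+p\theta+\int_DB\,V\cdot\nabla\Theta(\rho)\,dx .
$$
The last integral is $O(\gamma^{1/2})$ by (2.4), because $\Theta(0)=\Theta(1)=0$. Lemma 3.5 now gives the second estimate. The third follows from the proof of (4.3), with $B$ replaced by zero and (4.1) replaced by the second estimate. ∎

## 5 An explicit example

Consider (C) in the unit ball, with the unit outward normal as traction on $\partial D$ and with $\mathbf H=H^1_0(D;\mathbb R^d)$. Start from the shell $\Omega_0=\{R_0<|x|<1\}$, where $0<R_0<1$. This is Hashin's coated sphere [15], the classical optimal sharp design for hydrostatic loading. Put
$$
\kappa=\frac{2(d-1)(1-\eta)\mu_L}{d\,\eta\,(\lambda_L+2\mu_L)} .
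$$

**Theorem 5.1** (Loss of all material). *Let $v$ solve*
$$
\frac{dv}{d\tau}=-\frac{d\,c_q}{(1-\eta)(\lambda_L+2\mu_L)}\,\frac{(1-v)^{1-1/d}}{(1+\kappa v)^2},\qquad v(0)=1-R_0^d. \tag{5.1}
$$
*Then $v$ reaches zero at a finite time $\tau_*$. For each $\tau_1<\tau_*$ there is $c_0>0$ such that, for Algorithm 2.1 with cycles of length at most $c_0\gamma$,*
$$
\max_{\gamma t_k\le\tau_1}\Big|\frac{|\Omega_k|}{|D|}-v(\gamma t_k)\Big|\to0\qquad\text{as }\gamma\to0,
$$
*uniformly in the step sizes.*

*Proof.* By uniqueness, each iterate is rotationally symmetric, so $\Omega_k$ is a shell.

For a sharp shell with inner radius $R$ and volume fraction $v=1-R^d$, the displacement has the form $\alpha_1x$ in the core and $\alpha_2x+\alpha_3x/|x|^d$ in the shell. Continuity of displacement and traction at $|x|=R$, together with the boundary condition, gives
$$
\sigma n=\frac{n}{1+\kappa v}\quad\text{on }\Gamma .
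$$
Hence $-c_q\mathcal B(\Omega)/|D|$ equals the right-hand side of (5.1). This expression is bounded away from zero for $0\le v\le v(0)$, so $\tau_*<\infty$.

Choose $r$ so that the radius corresponding to $v(\tau)$ stays in $[2r,1-2r]$ for $\tau\le\tau_1$. Suppose that the run is regular up to $N$ and that $\gamma t_N\le\tau_1$. The right-hand side of (4.2) is then $O(\gamma^{1/2})$. By Lemma 4.2, $\int_{\Gamma_k}B_k\,dS-\mathcal B(\Omega_k)\to0$ uniformly. The volume fractions thus satisfy the Euler scheme for (5.1), with steps $\gamma T_k$, up to a cumulative error $o(1)$. Gronwall's inequality gives the stated convergence up to index $N$.

One further step changes the radius by $O(\gamma)$. For small $\gamma$ the next iterate is therefore still in $\mathcal K_r$, and induction on $N$ completes the proof. ∎

## 6 Conclusion

The scalar constraint of [1] controls each transport step, but it does not control a run with reinitialization. While the interface remains regular, the volume follows the law (4.2) and curvature jumps follow (4.3). Both effects come from the variation of the sensitivity across the band, and both persist as the step size tends to zero. The correction (4.4) prevents the volume error from accumulating and removes the leading-order amplification.

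The analysis concerns interior interfaces, frequent reinitialization and exact solves. It does not describe a run after regularity is lost, and it does not prove that corrected runs stay regular. The computations in [1] use meshes coarser than $\gamma$, so their volume errors also contain discretization effects that are not treated here.

## Appendix A Proof of Lemma 3.5

We regard $J$ as a function of the density. It is uniformly bounded over all densities with values in $[0,1]$.

**A comparison estimate.** Let $\rho'$ come from a near-distance function, and let $\tilde\rho$ be any density that agrees with $\rho'$ outside the corresponding tube $U$. Then
$$
J(\rho')\le J(\tilde\rho)+C\|\rho'-\tilde\rho\|_{L^1}. \tag{A.1}
$$
In (C), insert the state of $\rho'$ into the maximum principle for the compliance $J(\tilde\rho)$. In (E), insert it into the Rayleigh quotient for $\tilde\rho$. In both cases Lemma 3.2 bounds the resulting error. In (S), use the state of $\tilde\rho$ as a competitor for $J(\rho')$. This state is bounded on $U$, as shown in the proof of Lemma 3.2.

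**Transport.** Put $\Phi=\mathrm{id}+T\beta V$. We claim that
$$
J(\rho\circ\Phi^{-1})\le J(\rho)+T\,dJ(\phi;V)+CT^2. \tag{A.2}
$$

In (C) and (E), pull the state problem back by $\Phi$. The load, the boundary conditions and the block are unchanged. The stiffness and mass forms depend smoothly on $T\nabla(\beta V)$, so by (3.1) their first two derivatives in $T$ are uniformly bounded in operator norm. The same then holds for the compliance, and for an eigenvalue separated by the gap $r$. The first derivative at $T=0$ is $dJ(\phi;V)$, since $\rho\circ\Phi^{-1}=\rho-TV\cdot\nabla\rho+o(T)$ uniformly. Taylor's formula gives (A.2).

In (S), keep the state $u$ of $\rho$ as a competitor. Then
$$
J(\rho\circ\Phi^{-1})-J(\rho)\le\frac12\int_D\alpha(\rho)\big(|u\circ\Phi|^2\det\nabla\Phi-|u|^2\big)\,dx .
$$
Since $u$ is bounded in $W^{2,6}(U)$, the right-hand side equals $T\,dJ(\phi;V)+O(T^2)$. This proves (A.2).

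The flow $X$ satisfies $|X^{-1}-\Phi^{-1}|\le CT^2$. The densities $\rho\circ X^{-1}$ and $\rho\circ\Phi^{-1}$ therefore differ by $O(T^2/\gamma)$ on a set of measure $O(\gamma)$. Combining (A.1) and (A.2), and using $T\le\gamma$, we obtain
$$
J(\rho\circ X^{-1})\le J(\rho)+T\,dJ(\phi;V)+C\gamma T. \tag{A.3}
$$

**Reinitialization.** At the end of a cycle of length $\Delta$, the level-set function is $\phi=\psi\circ Y$. By (3.3), $Y$ is bi-Lipschitz with constant $1+C\Delta$. The new signed distance function therefore equals $(1+O(\Delta))\phi$ pointwise. The density changes by $O(\Delta)$ on a set of measure $O(\gamma)$, so by (A.1) the objective increases by at most $C\gamma\Delta$.

Summing this bound over the cycles and (A.3) over the iterations, and using the boundedness of $J$, proves the lemma. ∎
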